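\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ball}{\mathcal{C}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\sign}{sign}

\title{LeanVec revisited: Proving convergence by looking at one iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity search becomes faster when queries and database vectors are mapped to a lower dimension. LeanVec learns such maps with an alternating Frank-Wolfe algorithm using step sizes $(t+1)^{-\alpha}$. Its main theorem bounds the best Frank-Wolfe gap in the second half of a run of length $T$ by an explicit multiple of $T^{-(1-\alpha)}$. In this work, we prove the theorem in a few lines by inspecting a single iteration, one at which the loss barely decreases. The proof estimates no sum of step sizes and uses no outside result. It yields the stated bound, with a smaller constant, for every $\alpha\in[1/2,1)$ and $T\ge6$. The theorem was also stated for $\alpha<1/2$, where we show that it is false. In that range, the same proof gives the rate $T^{-\alpha}$, and a two-dimensional example shows that this rate is optimal.
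\end{abstract}

\section{INTRODUCTION}

Searching a collection of deep learning embeddings requires fetching many long vectors from memory and computing their inner products with a query. LeanVec \citep{tepper2023} lowers both costs by shortening the vectors. For out-of-distribution (OOD) queries, it learns one linear map for the queries and another for the database, updating them in turn with Frank-Wolfe steps of size $\gamma_t=(t+1)^{-\alpha}$.

The guarantee for this procedure is Theorem~1 of \citet[Appendix~C]{tepper2023}. It asserts that, for $\alpha\in(0,1)$ and $T\ge6$,
\begin{equation}
\min_{k\in[T/2+1,\,T]}\left(g^{(k)}_{\mat A}+g^{(k)}_{\mat B}\right)
\le\frac{\kappa_\alpha\,(h+C)}{T^{1-\alpha}},
\qquad\text{where}\qquad
\kappa_\alpha=\frac{1-\alpha}{1-(2/3)^{1-\alpha}}.
\label{eq:claim}
\end{equation}
Here, $g^{(k)}_{\mat A}$ and $g^{(k)}_{\mat B}$ are the Frank-Wolfe gaps of the two updates, $C$ bounds their curvature constants, and $h$ is the suboptimality at iteration $T/2+1$.\footnote{The original display has $h_0$ in place of $h$, while the accompanying text defines the midway suboptimality $h_{T/2+1}$. The rounding of $T/2$ is unspecified. We use the midway value and round down. Section~\ref{sec:range} covers the other readings.}

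The existing proof follows \citet{wai2017}. It adds up a descent inequality over half of the run, which produces a weighted average of the gaps. It then needs a lower bound on $\sum_k\gamma_k$, imported from that work, and an upper bound on $\sum_k\gamma_k^2$. The latter step contains an error: it replaces $\gamma_k^2=(k+1)^{-2\alpha}$ by $(k+1)^{-2}$. For $\alpha<1/2$, the true sum is unbounded as $T$ grows.

In this work, we choose an iteration first, by looking only at the values of the loss, and apply the descent inequality there. Neither sum appears. Our results are these:
\begin{itemize}
\item We give a short, self-contained proof of \eqref{eq:claim} for all $\alpha\in[1/2,1)$ and $T\ge6$, with $7/3$ in place of $\kappa_\alpha>2.46$. The same lines give the rate $T^{-\alpha}$ for $\alpha<1/2$.
\item We show that, for $\alpha\ge1/2$, the term $h$ can be deleted from \eqref{eq:claim}.
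\item We disprove \eqref{eq:claim} for every $\alpha<1/2$. Our proof therefore covers exactly the exponents for which the original statement is true.
\end{itemize}

Section~\ref{sec:main} contains the setting and the complete proof of the convergence theorem. Section~\ref{sec:sharp} presents the counterexample. We discuss earlier analyses in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}. The appendices prove the last two items above, and the convergence proof does not depend on them.

\section{A one-iteration convergence analysis for LeanVec-OOD}
\label{sec:main}

\textbf{Notation.} Bold letters stand for vectors and matrices. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\|\cdot\|_{\mathrm{op}}$ for the spectral norm.

The columns of $\mat Q\in\mathbb R^{D\times m}$ are the queries, those of $\mat X\in\mathbb R^{D\times n}$ are the database vectors, and $d<D$ is the target dimensionality. The relaxed LeanVec-OOD problem is
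\begin{equation}
\min_{\mat A,\mat B\in\ball}f(\mat A,\mat B),
\qquad
f(\mat A,\mat B)=\left\|\mat Q^\top\mat A^\top\mat B\mat X-\mat Q^\top\mat X\right\|_F^2,
\label{eq:problem}
\end{equation}
over the compact convex set $\ball=\{\mat A\in\mathbb R^{d\times D}:\|\mat A\|_{\mathrm{op}}\le1\}$.

\textbf{Algorithm.} Start from any $\mat A^{(0)},\mat B^{(0)}\in\ball$. For $t=0,\dots,T$, set $\gamma_t=(t+1)^{-\alpha}$ and compute
\begin{equation}
\begin{aligned}
\mat S^{(t)}_{\mat A}&\in\argmax_{\mat S\in\ball}\left\langle\mat S,-\nabla_{\mat A}f(\mat A^{(t)},\mat B^{(t)})\right\rangle,
&\quad\mat A^{(t+1)}&=(1-\gamma_t)\mat A^{(t)}+\gamma_t\mat S^{(t)}_{\mat A},\\
\mat S^{(t)}_{\mat B}&\in\argmax_{\mat S\in\ball}\left\langle\mat S,-\nabla_{\mat B}f(\mat A^{(t+1)},\mat B^{(t)})\right\rangle,
&\quad\mat B^{(t+1)}&=(1-\gamma_t)\mat B^{(t)}+\gamma_t\mat S^{(t)}_{\mat B}.
\end{aligned}
\label{eq:algo}
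\end{equation}
The suboptimality at iteration $t$ is $h_t=f(\mat A^{(t)},\mat B^{(t)})-\min_{\ball\times\ball}f\ge0$.

\subsection{Bounding the gap where the loss barely decreases}

The theorem is phrased in terms of two standard quantities \citep{jaggi2013,lacoste2016}, taken here block by block.

\begin{definition}
The Frank-Wolfe gaps at iteration $t$ are the nonnegative numbers
\[
g^{(t)}_{\mat A}=\left\langle-\nabla_{\mat A}f(\mat A^{(t)},\mat B^{(t)}),\,\mat S^{(t)}_{\mat A}-\mat A^{(t)}\right\rangle,
\qquad
g^{(t)}_{\mat B}=\left\langle-\nabla_{\mat B}f(\mat A^{(t+1)},\mat B^{(t)}),\,\mat S^{(t)}_{\mat B}-\mat B^{(t)}\right\rangle.
\]
We abbreviate their sum as $g_t$.
\end{definition}

\begin{definition}
\label{def:curvature}
The curvature constant $C_{\mat A}$ is the supremum of
\begin{equation}
\frac{2}{\gamma^2}\Big(f\big(\mat A+\gamma(\mat S-\mat A),\mat B\big)-f(\mat A,\mat B)-\gamma\left\langle\nabla_{\mat A}f(\mat A,\mat B),\mat S-\mat A\right\rangle\Big)
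\label{eq:curvature}
\end{equation}
over $\mat A,\mat B,\mat S\in\ball$ and $\gamma\in(0,1]$. The constant $C_{\mat B}$ is obtained by moving $\mat B$ instead of $\mat A$.
\end{definition}

Expanding the square in \eqref{eq:problem} shows that \eqref{eq:curvature} equals $2\|\mat Q^\top(\mat S-\mat A)^\top\mat B\mat X\|_F^2$. Thus $C_{\mat A}$ is finite, and so is $C_{\mat B}$. As in the original theorem, $C$ is any number with $C\ge\max\{C_{\mat A},C_{\mat B}\}$.

\begin{theorem}
\label{thm:main}
Run \eqref{eq:algo} with $\alpha\in(0,1)$ and $T\ge6$. Let $W=\{\lfloor T/2\rfloor+1,\dots,T\}$ and $h=h_{\lfloor T/2\rfloor+1}$. Then
\begin{equation}
\min_{k\in W}g_k\le\frac{7h}{3\,T^{1-\alpha}}+\frac{2C}{T^{\alpha}}.
\label{eq:main}
\end{equation}
In particular, \eqref{eq:claim} holds for every $\alpha\in[1/2,1)$, even with $\kappa_\alpha$ lowered to $7/3$.
\end{theorem}

\begin{proof}
The set $W$ has at least $T/2$ elements, and the decreases $h_k-h_{k+1}$ for $k\in W$ add up to $h-h_{T+1}\le h$. Choose $k\in W$ whose decrease is at most $2h/T$. Definition~\ref{def:curvature}, applied to the two updates of this iteration, gives
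\begin{equation}
\gamma_kg_k-C\gamma_k^2\;\le\;h_k-h_{k+1}\;\le\;\frac{2h}{T}.
\label{eq:onestep}
\end{equation}
Dividing by $\gamma_k$ and using $T/2\le k+1\le7T/6$, we obtain
\[
g_k\le\frac{2h\,(k+1)^\alpha}{T}+\frac{C}{(k+1)^\alpha}\le\frac{7h}{3\,T^{1-\alpha}}+\frac{2C}{T^\alpha}.
\]
For $\alpha\ge1/2$, this is at most $\frac73(h+C)/T^{1-\alpha}$. Finally, $1-e^{-y}\le y$ with $y=(1-\alpha)\ln(3/2)$ gives $\kappa_\alpha\ge1/\ln(3/2)>2.46>7/3$.
\end{proof}

Since $f$ is bounded on $\ball\times\ball$, the value $h$ is bounded independently of $T$. For $\alpha\ge1/2$, a gap below $\epsilon$ is therefore reached within $O(\epsilon^{-1/(1-\alpha)})$ iterations, which is the last assertion of the original theorem. For $\alpha<1/2$, \eqref{eq:main} gives $O(\epsilon^{-1/\alpha})$ iterations.

\textbf{Comparison with the existing proof.} The descent inequality, on the left of \eqref{eq:onestep}, is common to both arguments. Three other ingredients of the earlier one are gone: the lower bound on $\sum_k\gamma_k$, the upper bound on $\sum_k\gamma_k^2$, and the lemma that bounds the curvature through a Lipschitz constant. The factor $\kappa_\alpha$ came from the first of these, and we mention it only to compare the two bounds.

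\textbf{More blocks.} \citet{tepper2023} leave the case of more than two blocks for future work. Suppose that $p$ blocks, ranging over compact convex sets and having finite curvature constants $C_1,\dots,C_p$, are updated cyclically. Then \eqref{eq:onestep} holds with $g_k$ the sum of the $p$ gaps and $C=\frac12\sum_iC_i$. The rest of the proof is unchanged.

\subsection{Removing the suboptimality from the bound}
\label{sec:range}

For the LeanVec-OOD loss, the curvature also controls the suboptimality. This gives a bound that does not involve the iterates (see Appendix~\ref{app:range} for the proof).

\begin{proposition}
\label{prop:range}
We have $h_t\le C/2$ for every $t$. Consequently, for $\alpha\in[1/2,1)$ and $T\ge6$,
\[
\min_{\lceil T/2\rceil+1\le k\le T}g_k\le\frac{2.43\,C}{T^{1-\alpha}}.
\]
\end{proposition}

As $\kappa_\alpha>2.46$, inequality \eqref{eq:claim} holds for $\alpha\ge1/2$ with any nonnegative number in place of $h$, including the initial suboptimality $h_0$, and with either rounding of $T/2$.

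\section{A counterexample for slowly decaying step sizes}
\label{sec:sharp}

For $\alpha<1/2$, the term $T^{-\alpha}$ in \eqref{eq:main} decays more slowly than the right-hand side of \eqref{eq:claim}. Could a finer analysis remove it? One query and one database vector suffice to show that it cannot.

Take $D=2$, $d=1$, $\mat Q=\mat q$, and $\mat X=\mat x$, where $\mat q$ and $\mat x$ are unit vectors with $\langle\mat q,\mat x\rangle=1/5$. The set $\ball$ is the unit disk. In terms of the scalars $u=\mat A\mat q$ and $v=\mat B\mat x$,
\begin{equation}
f=\left(uv-\tfrac15\right)^2,\qquad
\nabla_{\mat A}f=2\left(uv-\tfrac15\right)v\,\mat q^\top,\qquad
\nabla_{\mat B}f=2\left(uv-\tfrac15\right)u\,\mat x^\top.
\label{eq:example}
\end{equation}
A nonzero gradient forces $\mat S^{(t)}_{\mat A}=\pm\mat q^\top$, respectively $\mat S^{(t)}_{\mat B}=\pm\mat x^\top$. When the gradient vanishes, \eqref{eq:algo} allows any point of $\ball$, and we again take one of these two.

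\begin{proposition}
\label{prop:lower}
For every $\alpha\in(0,1)$ and every initialization, such a run admits a constant $c>0$ with $g_k\ge c\,(k+1)^{-\alpha}$ for all sufficiently large $k$.
\end{proposition}

The proof, in Appendix~\ref{app:lower}, shows that $uv$ keeps overshooting $1/5$ with moves of order $\gamma_k$. The left-hand side of \eqref{eq:claim} is then at least $c\,(T+1)^{-\alpha}$ for large $T$, while its right-hand side is $O(T^{-(1-\alpha)})$. For each $\alpha<1/2$, inequality \eqref{eq:claim} thus fails for all large $T$, whatever the constant $C$ and the reading of $h$. The exponent given by Theorem~\ref{thm:main} is optimal in this range.

\section{Related Work}
\label{sec:related}

The conditional gradient method is due to \citet{frank1956}. The descent inequality in terms of the curvature constant is standard \citep{jaggi2013}, and \citet{lacoste2016} used it to obtain the rate $T^{-1/2}$ for non-convex losses with adaptive steps. He also spells out the principle behind our proof: the total progress is bounded, so the gap cannot stay large. For a constant step size, choosing an iteration with a small decrease is equivalent to the familiar averaging argument \citep[see][Theorem~4.7]{pokutta2023}. We claim no novelty for these ingredients or for the pigeonhole principle. The simplification lies in applying that principle to the decreases of the loss, before the varying step sizes enter.

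The closest predecessor of \eqref{eq:claim} is Theorem~2 of \citet{wai2017}, on a decentralized method with one block. The schedule, the use of the second half of the run, and the constant $\kappa_\alpha$ come from there. That theorem already distinguishes the rate $T^{-(1-\alpha)}$ for $\alpha\ge1/2$ from the rate $T^{-\alpha}$ for $\alpha<1/2$, so the exponents in \eqref{eq:main} should be credited to it. Proposition~\ref{prop:lower} shows that the distinction is necessary for LeanVec-OOD itself. Recent analyses of such schedules include \citet[Theorem~B.5]{nandhan2026}, for $\alpha=1/2$, and \citet[Theorem~5.3]{silveti2026}, for smoothed composite problems. These statements concern one block and the best or average gap over the whole run.

Cyclic block updates were analyzed by \citet{beck2015} for convex losses. Non-convex losses on product domains are treated by \citet{bomze2024} and \citet{braun2024}, and \citet{harsell2026} extend the latter analysis to splitting problems. Those non-convex results use step sizes that depend on the iterates, unlike \eqref{eq:algo}.

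Lastly, \citet{tepper2024} learn the LeanVec maps in closed form after changing the constraints on $\mat A$ and $\mat B$, which avoids the iteration studied here.

\section{CONCLUSIONS}
\label{sec:conclusions}

We derived the convergence theorem of LeanVec from one inequality at one iteration. The argument improves the constant for $\alpha\ge1/2$ and applies to any number of blocks. For $\alpha<1/2$, the original bound is false, and the same argument supplies the optimal replacement rate $T^{-\alpha}$. We have not determined whether the exponent $1-\alpha$ is optimal for the LeanVec-OOD loss when $\alpha>1/2$.

\appendix

\section{Proof of Proposition~\ref{prop:range}}
\label{app:range}

Let $M=\max_{\mat A,\mat B\in\ball}\|\mat Q^\top\mat A^\top\mat B\mat X\|_F$. Taking $\mat S=-\mat A$ in \eqref{eq:curvature} shows that $C\ge8M^2$.

Fix $\mat A,\mat B\in\ball$ and put $\mat Y=\mat Q^\top\mat A^\top\mat B\mat X$. The matrix $\mat Q\mat Y$ has rank at most $d$, so some $\mat U\in\ball$ with orthonormal rows satisfies $\mat U^\top\mat U\mat Q\mat Y=\mat Q\mat Y$. For $\mat Z=\mat Q^\top\mat U^\top\mat U\mat X$, this gives $\langle\mat Y,\mat Z\rangle=\langle\mat Y,\mat Q^\top\mat X\rangle$. Both $\mat Y$ and $\mat Z$ have Frobenius norm at most $M$, and hence
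\[
f(\mat A,\mat B)-\|\mat Q^\top\mat X\|_F^2=\|\mat Y\|_F^2-2\langle\mat Y,\mat Z\rangle\in[-M^2,\,3M^2].
\]
It follows that $h_t\le4M^2\le C/2$.

The window $\lceil T/2\rceil+1\le k\le T$ has $N=\lfloor T/2\rfloor\ge3$ elements, so one of them has $h_k-h_{k+1}\le C/(2N)$. It satisfies $T-N+2\le k+1\le T+1\le2N+2$. The first inequality in \eqref{eq:onestep}, together with $\alpha\ge1/2$ and $T\ge2N$, yields
\begin{align*}
T^{1-\alpha}g_k
&\le C\left(\frac{T^{1-\alpha}(k+1)^\alpha}{2N}+\frac{T^{1-\alpha}}{(k+1)^\alpha}\right)\\
&\le C\left(\frac{T+1}{2N}+\sqrt{\frac{T}{T-N+2}}\right)
\le C\left(1+\frac1N+\sqrt{\frac{2N}{N+2}}\right).
\end{align*}
The last factor is below $2.43$ for $N=3$ and $N=4$. For $N\ge5$, the inequality $\sqrt{1-y}\le1-y/2$ bounds it by $1+\sqrt2+\frac1N-\frac{\sqrt2}{N+2}\le1+\sqrt2<2.43$. \qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

We treat both blocks at once by interleaving them. Let $w_{2k}=\mat A^{(k)}\mat q$, $w_{2k+1}=\mat B^{(k)}\mat x$, and $\eta_{2k}=\eta_{2k+1}=\gamma_k$. Then $|w_j|\le1$. The sequence $\eta_j$ is nonincreasing and tends to zero, its sum along any infinite arithmetic progression diverges, and $\eta_{j+i}/\eta_j\to1$ for each fixed $i$.

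Put $p_j=w_jw_{j+1}$ and $r_j=p_j-1/5$. By \eqref{eq:example}, the algorithm reads
\begin{equation}
w_{j+2}=w_j+\eta_j(s_j-w_j),\qquad s_j\in\{-1,1\},\qquad s_j\,r_j\,w_{j+1}\le0.
\label{eq:scalar}
\end{equation}
With $\delta_j=w_{j+1}(s_j-w_j)$, we have $|\delta_j|\le2$ and
\begin{equation}
r_{j+1}=r_j+\eta_j\delta_j,\qquad r_j\delta_j\le0,\qquad
g_k=2|r_{2k}\delta_{2k}|+2|r_{2k+1}\delta_{2k+1}|.
\label{eq:residual}
\end{equation}
It suffices to find $\mu>0$ such that $|\delta_j|\ge\mu$ for all large $j$, because then
\begin{equation}
g_k\ge2\mu\left(|r_{2k}|+|r_{2k+1}|\right)\ge2\mu\,|r_{2k+1}-r_{2k}|\ge2\mu^2\gamma_k.
\label{eq:goal}
\end{equation}
Call $j$ a \emph{crossing} if $r_jr_{j+1}\le0$.

\medskip
\textbf{There are infinitely many crossings.} Otherwise, $r_j$ is eventually positive or eventually negative. In the first case, \eqref{eq:scalar} gives $1/5<p_{j+1}\le(1-\eta_j)p_j$ for all large $j$, which contradicts $\sum_j\eta_j=\infty$.

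In the second case, $p_{j+1}=(1-\eta_j)p_j+\eta_j|w_{j+1}|\ge p_j$, so the sign of $p_j$ is eventually constant. If that sign were zero, $w_j$ would vanish for all large $j$, whereas $w_j=0$ implies $w_{j+2}=\pm\eta_j$. Thus $p_jp_{j+1}>0$ for large $j$, which means that $w_j$ and $w_{j+2}$ have the same nonzero sign. Then $s_j=\sign w_{j+1}$ eventually depends only on the parity of $j$, and \eqref{eq:scalar} gives $w_j-s_j\to0$. Hence $|w_j|\to1$ and, eventually, $\sign w_j=s_j=\sign w_{j+1}$. This gives $p_j\to1$, contradicting $r_j<0$.

\medskip
\textbf{The residual is bounded by a multiple of the step size.} By \eqref{eq:residual}, $|r_{j+1}|\le2\eta_j$ at a crossing, and $|r_{j+1}|=|r_j|-\eta_j|\delta_j|$ at any other index. After the first crossing, we therefore have $|r_j|\le2\eta_i$, where $i$ is the last crossing before $j$. In particular, $p_j\to1/5$, and the $w_j$ eventually share a sign. Negating all $w_j$ and $s_j$ preserves \eqref{eq:scalar} and \eqref{eq:residual}, so we may assume that this sign is positive. For large $j$, we have $1/6\le p_j\le1/4$, and so
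\begin{equation}
w_j\ge\tfrac16,\qquad\min\{w_j,w_{j+1}\}\le\tfrac12,\qquad|\delta_j|\ge\tfrac16(1-w_j).
\label{eq:late}
\end{equation}
These imply $|\delta_j|+|\delta_{j+1}|\ge1/12$. If a sufficiently late crossing $i$ were followed by $50$ indices without a crossing, we would get $|r_{i+51}|\le2\eta_i-\frac{25}{12}\eta_{i+50}<0$. Late crossings are thus at most $50$ apart, and
\begin{equation}
|r_j|\le2\eta_{j-50}\le3\eta_j\qquad\text{for all large }j.
\label{eq:small}
\end{equation}

\medskip
\textbf{A coordinate near $1$ cannot step toward $1$ seven times in a row.} We claim that there is $\theta\in(0,1/8]$ such that, for all large $j$ with $w_j\ge1-\theta$, at least one of $s_j,s_{j+2},\dots,s_{j+12}$ equals $-1$.

Suppose not. There is then a sequence of indices $j\to\infty$ along which $w_j\to1$ and these seven signs equal $1$. By \eqref{eq:small}, we can pass to a subsequence on which, for $0\le i\le6$, the ratio $r_{j+2i}/\eta_j$ has a limit $\rho_i\ge-3$ and the sign $s_{j+2i+1}$ has a constant value $\sigma_i$. Since $s_{j+2i}=1$, the sign condition in \eqref{eq:scalar} gives $\rho_i\le0$.

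Along this subsequence, $w_{j+2i}\to1$ and $w_{j+2i+1}\to1/5$. For $0\le i\le5$, it follows that $\delta_{j+2i}\to0$ and $\delta_{j+2i+1}\to\sigma_i-1/5$. Hence
\[
r_{j+2i+1}/\eta_j\to\rho_i
\qquad\text{and}\qquad
\rho_{i+1}=\rho_i+\sigma_i-\tfrac15.
\]
The value $\sigma_i=-1$ requires $r_{j+2i+1}\ge0$, and so $\rho_i=0$. In other words, $\rho_0,\dots,\rho_6$ lie in $[-3,0]$, and each of the six moves either adds $4/5$ or jumps from $0$ to $-6/5$. As $4\cdot\frac45>3$, one of the first four moves is a jump. The next two moves must lead to $-2/5$ and then to $2/5$. This contradiction proves the claim.

\medskip
\textbf{The coordinates stay away from $1$.} For large $j$ with $w_j\ge1-\theta\ge7/8$, the claim gives
\[
w_{j+14}-w_j=\sum_{i=0}^{6}\eta_{j+2i}\,(s_{j+2i}-w_{j+2i})\le\eta_j\big(5-7w_j+o(1)\big)\le-\eta_j.
\]
Consider the $w_j$ along one residue class modulo $14$. Since the sum of the $\eta_j$ along the class diverges, these terms lie below $1-\theta$ infinitely often. Whenever they leave that region, they overshoot by at most $14\eta_j$ and then decrease until they return. Therefore $\limsup_jw_j\le1-\theta$. By \eqref{eq:late}, $|\delta_j|\ge\theta/12$ for all large $j$, and \eqref{eq:goal} applies with $\mu=\theta/12$. \qed

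\end{document}
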